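\documentclass{svproc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\mainmatter
\title{The Sharp Regularity Threshold for Exact Memorization in Control-Affine Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Sharp Regularity Threshold for Exact Memorization}
\institute{}
\maketitle

\begin{abstract}
A neural ODE driven by finitely many fixed vector fields can interpolate finite data sets and approximate diffeomorphisms. We determine when it can match a continuum of data exactly. For vector fields of class $C^r$ on $\R^n$, with $r\ge1$ and $n\ge2$, the critical smoothness of the target is $s^*=(2r-\frac12)n$. If $s>s^*$, an explicit model with bounded controls reproduces every orientation-preserving $C^s$ diffeomorphism exactly on every compact set. If $s<s^*$, no finite family of $C^r$ vector fields does so. The controls can be chosen to vary continuously along any isotopy of targets. For this model we thus obtain exact Tuning without Forgetting, from every initial control and for finite or infinite training sets, with no rank or transversality assumption.
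\end{abstract}

\section{Introduction}\label{sec:intro}

Control theory accounts for the expressive power of deep residual networks by two kinds of theorems. Universal interpolation says that a finite ensemble of points can be steered exactly to its labels~\cite{CLT,AS,RZ,ALZ}. Universal approximation says that a whole region can be steered approximately~\cite{AS,TG,Sca}. Neither says whether the controls stay bounded as the sample grows or the error tends to zero.

This paper concerns the statement that would contain both. For a control-affine neural ODE
\begin{equation}\label{eqn:system}
\dot x(t)=\sum_{i=1}^m u_i(t)X_i(x(t)),\qquad x(t)\in\R^n,
\end{equation}
with time-one flow $\varphi(u,\cdot)$, we ask for a bounded control $u$ such that
\begin{equation}\label{eqn:match}
\varphi(u,x)=F(x)\qquad\text{for all }x\in\cX,
\end{equation}
where $F$ is a given diffeomorphism and $\cX$ is any compact set, for instance a cube.

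The same question arises in continual learning. Tuning without Forgetting (TwF)~\cite{BLBB} learns a new sample by moving among the controls that preserve the samples already learned. Bayram, Belabbas and Ba\c{s}ar~\cite{BBB} proved that these controls form a Banach submanifold when the training set is finite, assuming linearized controllability and transversality. This local result does not tell us whether the new label can be reached inside the submanifold. They propose the passage to a continuum of samples as future work.

For a continuum, exact controllability by finitely many inputs is expected to fail in general~\cite{ABS}, because of the compactness obstruction of Ball, Marsden and Slemrod~\cite{BMS}. The results for~\eqref{eqn:system} on groups of diffeomorphisms are accordingly approximate, including the recent ones~\cite{AK,BP}. The exact results of Agrachev and Caponigro~\cite{AC} and of Abdelgalil and Georgiou~\cite{AG} use controls that are themselves functions of the state. In~\eqref{eqn:match}, by contrast, a function of $n$ variables has to be produced from finitely many functions of one variable. This resembles Hilbert's thirteenth problem, where the answer depends on smoothness~\cite{Vit}. It does here too, and we find the critical exponent.

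The paper makes three contributions.
\begin{itemize}
\item We give a model with $C^r$ vector fields that solves~\eqref{eqn:match} for every orientation-preserving $C^s$ diffeomorphism, provided $s>(2r-\frac12)n$. Its activation can be an arbitrarily small $C^r$ perturbation of $\tanh$.
\item We prove that no model with finitely many $C^r$ vector fields has this property for any $s<(2r-\frac12)n$.
\item We lift isotopies of the end-point mapping to paths of controls. This gives a global and exact form of TwF on arbitrary compact training sets.
\end{itemize}

Several of our tools are classical. The construction uses a Nash--Moser iteration~\cite{Mos}, a method applied by Beauchard~\cite{Bea} to get around the obstruction of~\cite{BMS} for a Schr\"odinger equation. It also uses the composition method of Suzuki and Yoshida~\cite{Suz,Yos}. The negative result compares metric entropies, as in~\cite{KT,Vit} and, in control theory,~\cite{Shi}. It relies on Maurey's sampling argument~\cite{Pis}; see~\cite{Chi} for sampling estimates in residual networks. What we add is a modulation scheme that uses the roughness of the vector fields at the optimal rate, and an entropy bound in a weak norm that matches it.

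Section~\ref{sec:prelim} fixes the notation and the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $r\ge1$ is a real number, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. The control space is $\cV=L^\infty([0,1],\R^m)$. A drift corresponds to the constraint $u_1\equiv1$, so our negative results cover systems with drift. Integrable controls produce the same maps as bounded ones, by reparameterization of time.

For $s>0$ write $s=k+\vartheta$ with $k$ an integer and $0<\vartheta\le1$. Let $[f]_s$ be the $\vartheta$-H\"older seminorm of $D^kf$, and let $\|f\|_{C^s}=\max_{i\le k}\|D^if\|_\infty+[f]_s$. Norms are taken over $\R^n$. A map is \emph{of class $C^s$} if the corresponding norm over each ball is finite. In particular, $r=1$ allows all locally Lipschitz vector fields. A $C^s$ diffeomorphism, $s>1$, is a bijection of $\R^n$ that is of class $C^s$ together with its inverse.

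\begin{definition}[$C^s$ Memorization Property]
The model~\eqref{eqn:system} has the \emph{$C^s$ memorization property} if, for every orientation-preserving $C^s$ diffeomorphism $F$ and every compact set $\cX\subset\R^n$, some $u\in\cV$ satisfies~\eqref{eqn:match}.
\end{definition}

\paragraph{The Model:} Let $\sigma_0:\R\to\R$ be bounded, with bounded derivatives of all orders; examples are $\tanh$ and $0$. Fix $0<\varepsilon\le1$ and consider
\begin{equation}\label{eqn:model}
\dot x=W(t)\sigma(x)+U(t)x+b(t),\qquad
\sigma(z)=\sigma_0(z)+\varepsilon\sum_{j\ge1}\frac{\cos(2^jz)}{j^2\,2^{jr}},
\end{equation}
where $\sigma$ acts componentwise and $u=(W,U,b)$. The series converges absolutely in $C^r$, so~\eqref{eqn:model} has the form~\eqref{eqn:system} with globally Lipschitz $C^r$ vector fields. Our construction uses only $2n+1$ scalar controls: the first column of $W$, the first row of $U$ and the first entry of $b$.

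\paragraph{Operations on Controls:} We also use controls of arbitrary duration $T$. Such a control has the same final flow as $t\mapsto Tu(Tt)$, which belongs to $\cV$. The concatenation $u*u'$ runs $u$ and then $u'$. The reversal $\bar u(t)=-u(T-t)$ generates the inverse flow. A family of controls is \emph{continuous} if the durations vary continuously and the extensions by zero vary continuously in $L^1$. Concatenation and reversal preserve continuity. By Gronwall's inequality, the flows of a continuous family vary continuously, uniformly on compact sets.

\section{Main Results}\label{sec:main}

\subsection{The Regularity Threshold}

\begin{theorem}\label{thm:main}
Let $n\ge2$, $r\ge1$ and
\[
s^*=\Big(2r-\frac12\Big)n .
\]
\begin{enumerate}[label=(\alph*)]
\item For every $s>s^*$, the model~\eqref{eqn:model} has the $C^s$ memorization property.
\item For $1<s<s^*$, no model~\eqref{eqn:system} with $C^r$ vector fields has the $C^s$ memorization property, whatever the number $m$ of controls.
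\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:proof}. For Lipschitz vector fields the threshold is $3n/2$. For $C^\infty$ vector fields, part~(b) applies with every $r$, and no finite $s$ suffices. So the rough term in~\eqref{eqn:model} cannot be dropped.

The exponent splits as $s^*=rn+(r-1)n+n/2$. At resolution $1/K$ a target has about $K^n$ degrees of freedom, so a bounded control can spend a time of about $K^{-n}$ on each. In so short a time, independent information enters only through frequencies $\lambda\gtrsim K^n$ of the vector fields, whose amplitude is $\lambda^{-r}$. Bringing it back to frequency $K$ takes a Lie bracket, which costs a further factor $\lambda^{1-r}$. Finally, an average of $K^n$ orthogonal contributions loses a factor $K^{-n/2}$.

The threshold also governs the cost of learning finite data sets. Let $x^1,x^2,\dots$ be dense in $Q=[0,1]^n$, and set
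\[
c_q(F)=\inf\{\|u\|_{L^2}:\ \varphi(u,x^i)=F(x^i)\text{ for }1\le i\le q\}.
\]

\begin{corollary}\label{cor:cost}
For the model~\eqref{eqn:model} and $s>s^*$, we have $\sup_qc_q(F)<\infty$ for every orientation-preserving $C^s$ diffeomorphism $F$. For any model~\eqref{eqn:system} with globally Lipschitz $C^r$ vector fields and $1<s<s^*$, there is such an $F$ with $c_q(F)\to\infty$.
\end{corollary}

\subsection{Tuning without Forgetting}

A \emph{$C^s$ isotopy} is a family $(g_\tau)_{0\le\tau\le1}$ of $C^s$ diffeomorphisms with $g_0=\id$, such that $g_\tau^{\pm1}(x)$ is continuous in $(\tau,x)$ and $g_\tau^{\pm1}$ is bounded in $C^s$ on each ball, uniformly in $\tau$. A \emph{tuning path} is a path in $\cV$ that is bounded in $L^\infty$ and continuous in $L^2$.

\begin{theorem}\label{thm:lift}
Consider the model~\eqref{eqn:model} and let $s>s^*$. For every $u\in\cV$, every compact set $\cX$ and every $C^s$ isotopy $(g_\tau)$, there is a tuning path $(u_\tau)_{-1\le\tau\le1}$ with $u_{-1}=u$ and
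\[
\varphi(u_\tau,x)=g_{\max(\tau,0)}\big(\varphi(u,x)\big)\qquad\text{for all }x\in\cX,\ \tau\in[-1,1].
\]
\end{theorem}

Thus one region can be retrained exactly while the outputs on another never move: it suffices that $g_\tau$ fix those outputs. We spell out the case of one new sample. As in~\cite{BBB}, let $R:\R^n\to\R^{n_o}$ be a surjective linear readout map.

\begin{corollary}\label{cor:twf}
Consider the model~\eqref{eqn:model}. Let $u\in\cV$, let $\cX$ be compact, and let $x'\notin\cX$ and $y'\in\R^{n_o}$. Suppose that $R^{-1}(y')$ meets the connected component of $\varphi(u,x')$ in $\R^n\setminus\varphi(u,\cX)$. Then there is a tuning path from $u$ to a control $\tilde u$ with $R(\varphi(\tilde u,x'))=y'$, along which the outputs on $\cX$ are constant. If $R$ is injective, the hypothesis is also necessary.

If $\cX$ is finite, the hypothesis holds whenever $n_o<n$ or $y'$ differs from the old labels. The path can then be chosen so that the cost $|R(\varphi(u_\tau,x'))-y'|^2$ is nonincreasing.
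\end{corollary}

For finite $\cX$, both requirements of TwF in~\cite{BBB} therefore hold exactly until the new sample is learned, even when $u$ is a singular control.

\section{Proof of the Main Theorem}\label{sec:proof}

\paragraph{Overview of the Proof:} In Section~\ref{sec:trig} we realize the flow of a small trigonometric polynomial by a short control, up to an error smaller than any prescribed negative power of its degree. In Section~\ref{sec:exact} we concatenate infinitely many such controls to remove the error, which proves the positive results. In Section~\ref{sec:lower} we bound the entropy of the reachable set, which proves the negative ones.

\paragraph{Notation:} The letter $K$ denotes a large integer. Constants $C$ are independent of $K$, but may depend on the fixed data and on the orders $l$ and $p$ below. We write $\exp V$ for the time-one flow of $V$, and $[V,V']=DV'\,V-DV\,V'$. For $\lambda\ge1$ put
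\[
f^\lambda(x)=\lambda f(x/\lambda),\qquad \|f\|_{s,\lambda}=\|f^\lambda\|_{C^s}.
\]
The operation $f\mapsto f^\lambda$ commutes with composition, inversion and $\exp$. Moreover $\lambda^{-s}\|f\|_{C^s}\le\|f\|_{s,\lambda}\le\lambda\|f\|_{C^s}$.

Fix an even function $\zeta\in C_c^\infty((-1,1)^n)$ equal to $1$ near $0$, and let $S_\lambda$ be the Fourier multiplier $\zeta(\xi/\lambda)$. It is a convolution with a Schwartz kernel that reproduces polynomials. Taylor's formula gives the standard estimates
\begin{equation}\label{eqn:smoothing}
\begin{gathered}
\|f-S_\lambda f\|_{s,\lambda}\le C\lambda^{1-s}[f]_s,\qquad
\|S_\lambda f\|_{l,\lambda}\le C\lambda\|f\|_\infty,\\
\|D^lS_\lambda f\|_\infty\le C\lambda^{(l-s)_+}\|f\|_{C^s}.
\end{gathered}
\end{equation}

\subsection{Flows of Trigonometric Polynomials}\label{sec:trig}

Fix $L\ge1$. Let $\cP_K$ be the space of real vector fields $v=\sum_k\hat v_ke^{\mathrm ik\cdot x}$ with $k\in L^{-1}\mathbb Z^n\cap[-K,K]^n$.

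\begin{proposition}\label{prop:trig}
Let $\gamma>(2r-1)n$ and let $l$ be a positive integer. There is $\eta>0$ such that the following holds for all large $K$. To each $v\in\cP_K$ with $\sum_k|\hat v_k|\le K^{-\gamma}$ one can assign, continuously in $v$, a control of~\eqref{eqn:model} bounded by $C$ and of duration at most $CK^{-\eta}$, whose flow $\Theta$ is smooth and satisfies
\[
\|\Theta-\exp v\|_{C^l}\le K^{-l}.
\]
\end{proposition}

For the rest of this subsection set
\[
\eta=\frac{\gamma-(2r-1)n}{6r+4},\qquad \kappa=K^\eta .
\]
Let $\lambda$ be the power of two with $K^n\kappa^3\le\lambda<2K^n\kappa^3$. Let $c=\varepsilon(\log_2\lambda)^{-2}\lambda^{-r}$ be the coefficient of $\cos(\lambda z)$ in the series in~\eqref{eqn:model}. Note that $c\lambda\le1$.

Call a smooth family of diffeomorphisms $(\Phi_\alpha)$ with $\Phi_0=\id$ \emph{regular} if $(\Phi_\alpha^{\pm1}-\id)^\lambda$ and each of its derivatives in $(\alpha,x)$ are bounded independently of $K$. Here $x\in\R^n$, and $\alpha$ ranges over an interval around $0$ that does not depend on $K$. We need three lemmas.

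\begin{lemma}[Products]\label{lem:product}
Suppose $\sum_{j=1}^J\|f_j\|_{C^l}\le A$, and let $F=(\id+f_J)\circ\dots\circ(\id+f_1)$. Then $\|F-\id\|_{C^l}\le C$, with $C$ independent of $J$. This remains true if the $f_j$ depend on parameters and the norms include the derivatives in the parameters. If $\sum_j\|\tilde f_j-f_j\|_{C^l}\le\delta\le1$, the corresponding product satisfies $\|\tilde F-F\|_{C^{l-1}}\le C\delta$.
\end{lemma}

\begin{proof}
Treat the parameters as extra coordinates fixed by all the maps. The partial products $F_j$ satisfy $\|F_j-\id\|_\infty\le A$. If their derivatives of orders $1,\dots,i-1$ are bounded and $i\le l$, the chain rule gives
\[
\|D^iF_j\|_\infty\le(1+C\|f_j\|_{C^l})\|D^iF_{j-1}\|_\infty+C\|f_j\|_{C^l}.
\]
The first claim follows from the discrete Gronwall inequality and induction on $i$. For the last one, apply it to $f_j+\beta(\tilde f_j-f_j)/\delta$ with the parameter $\beta\in[0,1]$, and integrate the $\beta$-derivative of the product from $0$ to $\delta$. \qed
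\end{proof}

The next lemma is the composition method of~\cite{Suz,Yos}, in the form we need.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\Phi_\alpha=\id+\alpha^dV+O(\alpha^{d+1})$ be regular, with $d\in\{1,2\}$. For every $p$ there is a product $\Psi_\alpha$ of maps $\Phi_{\vartheta\alpha}^{\pm1}$ such that, for every $l$ and all small $\alpha$,
\[
\|\Psi_\alpha-\exp(\alpha^dV)\|_{l,\lambda}\le C|\alpha|^p .
\]
The length of the product, the signs and the numbers $\vartheta$ depend only on $d$ and $p$.
\end{lemma}

\begin{proof}
Suppose that a product satisfies $\Psi_\alpha=\exp(\alpha^dV)+\alpha^iV'+O(\alpha^{i+1})$ for some $i>d$ and some field $V'$. This holds for $\Phi_\alpha$ with $i=d+1$. Put $\vartheta_1=(2-2^{d/i})^{-1/d}$ and $\vartheta_2=2^{1/i}\vartheta_1$. Then $2\vartheta_1^d-\vartheta_2^d=1$ and $2\vartheta_1^i-\vartheta_2^i=0$, so
\[
\Psi_{\vartheta_1\alpha}\circ\Psi_{\vartheta_2\alpha}^{-1}\circ\Psi_{\vartheta_1\alpha}=\exp(\alpha^dV)+O(\alpha^{i+1}).
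\]
Repeat until the expansions agree to order $p-1$. The resulting product and $\exp(\alpha^dV)$ are both regular, so Taylor's formula in $\alpha$ gives the bound. \qed
\end{proof}

The third lemma extracts one frequency from $\sigma$. The flows it produces are $C^\infty$, although $\sigma$ is not.

\begin{lemma}[Sweeping]\label{lem:sweep}
Let $Z=\cos(\lambda x_1+\theta)\,w$ with $\theta\in\R$, $w\in\R^n$ and $|w|\le2$. For every $p$ there are controls $u_\alpha$, $|\alpha|\le1/\kappa$, whose flows $\Psi_\alpha$ are smooth and satisfy, for every $l$,
\[
\|\Psi_\alpha-\exp(\alpha cZ/\lambda)\|_{l,\lambda}\le C\kappa^{-p}.
\]
These controls are affine in $\alpha$, bounded by $C$, and have a common duration at most $C\kappa/\lambda$. The control $u_0$ consists of translations with sum zero.
\end{lemma}

\begin{proof}
Multiply space and time by $\lambda$. In these variables, controls with $U=0$ keep their size, and $\sigma$ becomes $\tilde\sigma(z)=\sigma(z/\lambda)$. Fix $\rho\in C_c^\infty((-1,1))$ with integral one, and put
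\[
\mu(t)=2\kappa^{-1}\rho(t/\kappa)\cos(t-\theta).
\]
Then $\mu$ and each of its derivatives are $O(1/\kappa)$. For $|\alpha|\le1$, translate by $-\kappa e_1$, follow $\dot x=e_1+\alpha\mu(t)\tilde\sigma(x_1)w$ for $-\kappa\le t\le\kappa$, and translate by $-\kappa e_1$ again. In the original variables this takes time $4\kappa/\lambda$. Call the resulting map $\Phi_\alpha$. The substitution $y=x-te_1$ shows that $\Phi_\alpha^\lambda$ is the flow of
\[
\dot y=\alpha\mu(t)\tilde\sigma(y_1+t)\,w
\]
across the support of $\mu$. It moves points by at most a constant $C_1$.

For large $K$, the variable $z=y_1+t$ increases at a rate between $1/2$ and $3/2$. With $z$ as the independent variable,
\begin{equation}\label{eqn:ztime}
\frac{dy}{dz}=\frac{\alpha\mu(z-y_1)\tilde\sigma(z)}{1+\alpha\mu(z-y_1)\tilde\sigma(z)w_1}\,w .
\end{equation}
The rough function now depends on the independent variable alone. The right-hand side is continuous in $z$ and smooth in $(\alpha,y)$, and each derivative in $(\alpha,y)$ is $O(1/\kappa)$. On the unit ball around any point $y^0$, the map $\Phi^\lambda_\alpha$ and its inverse are the forward and backward flows of~\eqref{eqn:ztime} between the two fixed values $z=y^0_1\pm(\kappa+C_1+1)$. This interval has length $O(\kappa)$. The variational equations and Gronwall's inequality therefore show that $\Phi_\alpha$ is regular.

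The field $V=\partial_\alpha\Phi_\alpha|_{\alpha=0}$ is given by $V^\lambda(y)=w\int\mu(t)\tilde\sigma(y_1+t)\,dt$. A term of the series for $\tilde\sigma$ has frequency $\omega=2^j/\lambda$, and
\begin{align*}
2\cos(t-\theta)\cos(\omega(y_1+t))={}&\cos(\omega y_1+\theta+(\omega-1)t)\\
&+\cos(\omega y_1-\theta+(\omega+1)t).
\end{align*}
For $\omega=1$, the first cosine contributes $c\cos(y_1+\theta)w$. Every other cosine oscillates in $t$ with frequency at least $\max(1,\omega)/2$. Since $\hat\rho$ decays rapidly, its integral against $\kappa^{-1}\rho(t/\kappa)$ is $O(\kappa^{-p})$ in $C^l$, uniformly in $\omega$. The coefficients of the series are summable. The contribution of $\sigma_0$ is also $O(\kappa^{-p})$, by $p$ integrations by parts, because $\lambda\ge\kappa$. Hence
\[
\|V-cZ/\lambda\|_{l,\lambda}\le C\kappa^{-p}.
\]
The same bound holds for $\exp(\alpha V)-\exp(\alpha cZ/\lambda)$. Now apply Lemma~\ref{lem:extra} with $d=1$, realizing inverses by reversed controls. \qed
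\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trig}]
For $\nu=(k,\theta,i)$, with $k$ a frequency of $\cP_K$, $\theta\in\{0,\pi/2\}$ and $1\le i\le n$, let
\[
Z_\nu(x)=\cos(\lambda x_1+k\cdot x+\theta)\,e_i .
\]
We first approximate $\exp v$ by a product of flows of these fields, and then realize that product by a control.

\emph{Step 1: demodulation.} For any vector field $Y$, direct differentiation gives
\begin{equation}\label{eqn:bracket}
[\cos(\lambda x_1)e_1,\ \sin(\lambda x_1)Y]+[-\sin(\lambda x_1)e_1,\ \cos(\lambda x_1)Y]=\lambda(Y+Y_1e_1).
\end{equation}
Take $Y=\kappa^6c^{-2}\lambda^{-1}(v-\frac12v_1e_1)$, so that the right-hand side equals $\kappa^6c^{-2}v$. The imaginary and real parts of $e^{\mathrm i\lambda x_1}Y$ give expansions
\[
\sin(\lambda x_1)Y=\sum_\nu a_\nu Z_\nu,\qquad \cos(\lambda x_1)Y=\sum_\nu a'_\nu Z_\nu,
\]
with coefficients linear in $v$. By the choice of $\eta$, for large $K$,
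\[
\sum_\nu(|a_\nu|+|a'_\nu|)\le C\kappa^6(\log K)^4\lambda^{2r-1}K^{-\gamma}\le C\kappa^{-1}(\log K)^4\le1 .
\]
Order the indices $\nu$ so that consecutive frequencies $k$ are equal or are neighbors in the lattice. With products taken in this order, define
\begin{align*}
P_\alpha&=\exp(\alpha c\cos(\lambda x_1)e_1),& G_\alpha&=\prod_\nu\exp(\alpha a_\nu cZ_\nu),\\
P'_\alpha&=\exp(-\alpha c\sin(\lambda x_1)e_1),& G'_\alpha&=\prod_\nu\exp(\alpha a'_\nu cZ_\nu).
\end{align*}
All four families are regular, by $c\lambda\le1$ and Lemma~\ref{lem:product}. So is
\[
\Gamma_\alpha=(G_\alpha^{-1}\circ P_\alpha^{-1}\circ G_\alpha\circ P_\alpha)\circ((G'_\alpha)^{-1}\circ(P'_\alpha)^{-1}\circ G'_\alpha\circ P'_\alpha).
\]
The expansion of a group commutator and~\eqref{eqn:bracket} give $\Gamma_\alpha=\id+\alpha^2\kappa^6v+O(\alpha^3)$. Apply Lemma~\ref{lem:extra} with $d=2$ and $\alpha=\kappa^{-3}$. It yields a product $\Xi$ with
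\begin{equation}\label{eqn:ideal}
\|\Xi-\exp v\|_{l,\lambda}\le C\kappa^{-p}.
\end{equation}
This product consists of a bounded number of blocks of type $P$, $P'$, $G$, $G'$ or their inverses. It thus has at most $CK^n$ factors $\exp(t_jcZ_{\nu_j})$. The indices $\nu_j$ do not depend on $v$, the times $t_j$ are continuous in $v$, and $\sum_j|t_j|\le C\kappa^{-3}$.

\emph{Step 2: tilting.} Let $T_kx=x+\lambda^{-1}(k\cdot x)e_1$. For $\nu=(k,\theta,i)$,
\begin{equation}\label{eqn:tilt}
\exp(tcZ_\nu)=T_k^{-1}\circ\exp(tcZ)\circ T_k,\qquad Z=\cos(\lambda x_1+\theta)\,T_ke_i .
\end{equation}
Substitute this into $\Xi$ and merge adjacent linear maps. A matrix $T$ near $I$ is the flow of the bounded control $U=(\log T)/\|T-I\|$ over the time $\|T-I\|$. Within a block, the merged maps are $T_{k'}T_k^{-1}=I+O(1/\lambda)$, because of the ordering. At the ends of the blocks they are $I+O(K/\lambda)$. All the linear maps are thus realized exactly, in total time at most $CK^n/\lambda\le C\kappa^{-3}$.

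\emph{Step 3: sweeping.} It remains to realize each map $\exp(tcZ)$ in~\eqref{eqn:tilt}. Write $|t|\lambda\kappa=N+\beta$ with $N$ an integer and $0\le\beta<1$, and let $\pm$ be the sign of $t$. With the controls of Lemma~\ref{lem:sweep}, run $u_{\pm1/\kappa}$ a total of $N$ times, and then $u_{\pm\beta/\kappa}$ once. The parameters $\alpha$ of these steps add up to $t\lambda$, so the corresponding maps $\exp(\alpha cZ/\lambda)$ compose to $\exp(tcZ)$. Finally, append a copy of $u_0$ with the same amplitude and with its duration multiplied by $\beta$. This last piece has the identity as its flow, and it makes the whole control continuous in $t$.

The total number of steps is at most $\sum_j(|t_j|\lambda\kappa+2)\le C\lambda\kappa^{-2}$. Each lasts at most $C\kappa/\lambda$, so the total duration is at most $C/\kappa=CK^{-\eta}$.

To estimate the error, conjugate each step by its matrix $T_k$, which is bounded and has a bounded inverse. Each step then differs from its ideal counterpart by at most $C\kappa^{-p}$ in $\|\cdot\|_{l+1,\lambda}$. In the same norm, the distances of the ideal steps from the identity add up to at most $Cc\lambda\sum_j|t_j|\le C$. For large $p$, Lemma~\ref{lem:product} gives $\|\Theta-\Xi\|_{l,\lambda}\le C\lambda\kappa^{-p}$. With~\eqref{eqn:ideal} we obtain
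\[
\|\Theta-\exp v\|_{C^l}\le C\lambda^{l+1}\kappa^{-p}.
\]
Since $\lambda$ is at most a fixed power of $K$, a sufficiently large $p$, independent of $K$, makes this at most $K^{-l}$ for large $K$. \qed
\end{proof}

\subsection{Exact Memorization}\label{sec:exact}

Let $\Omega$ be a closed ball. Choose $L$ and a cutoff $\chi\in C_c^\infty((-\pi L,\pi L)^n)$ equal to $1$ on $\Omega$. \emph{Periodic} will mean $2\pi L$-periodic in each variable, and $\langle f\rangle$ denotes the periodic extension of $\chi f$.

\begin{proposition}\label{prop:local}
Let $s>s^*$. There is $\delta_0>0$ such that every periodic field $h$ with $\|h\|_{C^s}\le\delta_0$ has a control $\cS(h)\in\cV$ of~\eqref{eqn:model} with
\[
\varphi(\cS(h),x)=x+h(x)\qquad\text{for all }x\in\Omega .
\]
The map $\cS$ is bounded in $L^\infty$ and continuous from the uniform norm to $L^1$.
\end{proposition}

\begin{proof}
Choose $\gamma>(2r-1)n$ and $\delta>0$ with $s-\delta>\gamma+n/2$. In particular $s-\delta>1$. Put $l=\lceil s\rceil+1$ and $K_j=K_0M^j$. The integer $M$ will be chosen first, and then $K_0$ large in terms of $M$. Take $\delta_0=K_0^{-s}$ and $h_0=h$. We construct periodic fields $h_j$ with
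\begin{equation}\label{eqn:induction}
\epsilon_j:=\|h_j\|_{s,K_j}\le K_j^{1-s+\delta}.
\end{equation}
This holds for $j=0$.

Given $h_j$, write $K=K_{j+1}$ and $v=-S_Kh_j\in\cP_K$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_k|\hat v_k|\le CK^{n/2}\|h_j\|_\infty\le CK^{n/2}K_j^{-s+\delta}\le K^{-\gamma}.
\]
So Proposition~\ref{prop:trig} applies to $v$. Let $\Theta_j$ be the flow it provides, and define
\[
\varrho=\Theta_j\circ(\id+h_j)-(\id+h_j+v),\qquad h_{j+1}=h_j+v+\langle\varrho\rangle .
\]
By construction,
\begin{equation}\label{eqn:step}
\id+h_{j+1}=\Theta_j\circ(\id+h_j)\qquad\text{on }\Omega .
\end{equation}

To estimate $\varrho$, write
\[
\varrho=\big(v\circ(\id+h_j)-v\big)+\big((\exp v-\id-v)+(\Theta_j-\exp v)\big)\circ(\id+h_j).
\]
We have $\|h_j\|_{s,K}\le M\epsilon_j$ and, by~\eqref{eqn:smoothing}, $\|v\|_{l,K}\le CM\epsilon_j$. Both are at most $1$. For $\|g\|_{C^s}\le1$, the chain rule and the mean value formula give
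\[
\|f\circ(\id+g)\|_{C^s}\le C\|f\|_{C^{l-1}},\qquad
\|f\circ(\id+g)-f\|_{C^s}\le C\|f\|_{C^l}\|g\|_{C^s}.
\]
Apply these after rescaling by $K$, and use $\exp v-\id-v=\int_0^1(v\circ\exp(tv)-v)\,dt$. The result is
\[
\|\varrho\|_{s,K}\le C(M\epsilon_j)^2+CK^{1-l}.
\]
The operation $\langle\cdot\rangle$ is bounded in $\|\cdot\|_{s,K}$, uniformly in $K$. Next, $[h_j]_s\le K_j^{s-1}\epsilon_j$, so~\eqref{eqn:smoothing} gives $\|h_j+v\|_{s,K}\le C_0M^{1-s}\epsilon_j$ with $C_0$ independent of $M$. Altogether,
\[
\epsilon_{j+1}\le C_0M^{1-s}\epsilon_j+C(M\epsilon_j)^2+CK^{-s}.
\]
Fix $M\ge2$ with $C_0M^{-\delta}\le1/2$. The first term is then at most $\frac12K^{1-s+\delta}$. So is the sum of the other two, once $K_0$ is large. This proves~\eqref{eqn:induction}.

Pad the control of $\Theta_j$ with zeros to the fixed duration $CK_{j+1}^{-\eta}$, and concatenate over $j\ge0$. The result is bounded and has a finite duration that is independent of $h$. By~\eqref{eqn:step} and~\eqref{eqn:induction}, it steers $x+h(x)$ to $\lim_j(x+h_j(x))=x$ for every $x\in\Omega$. Let $\cS(h)$ be its reversal, rescaled to $[0,1]$.

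By induction, each $h_j$ depends continuously on $h$ in the uniform norm, and the control at stage $j$ is continuous in $h$. The stages after the $j$th have a total $L^1$ norm that tends to zero uniformly in $h$. Hence $\cS$ is continuous. \qed
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $\Omega$ be a ball containing all the sets $g_\tau(\varphi(u,\cX))$. Use Proposition~\ref{prop:local} with an exponent $s'\in(s^*,s)$. The fields $\langle g_\tau\circ g_{\tau'}^{-1}-\id\rangle$ are bounded in $C^s$ and tend to zero uniformly as $|\tau-\tau'|\to0$. By interpolation they tend to zero in $C^{s'}$. Choose a partition $0=\tau_0<\dots<\tau_J=1$ so fine that their $C^{s'}$ norms are at most $\delta_0$ on each subinterval.

For $\tau\in[0,1]$, let $\tau^{(i)}$ be the point of $[\tau_{i-1},\tau_i]$ nearest to $\tau$, and put
\[
h_{i,\tau}=\langle g_{\tau^{(i)}}\circ g_{\tau_{i-1}}^{-1}-\id\rangle,\qquad
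w_\tau=\cS(h_{1,\tau})*\dots*\cS(h_{J,\tau}).
\]
The family $w_\tau$ is bounded and continuous, and the flow of $w_\tau$ agrees with $g_\tau$ on $\varphi(u,\cX)$. The flows of $w_0$ and $\bar w_0$ fix $\Omega$ pointwise.

For $\tau\ge0$, set $u_\tau=u*\bar w_0*w_\tau$. For $\tau\le0$, set $u_\tau=u*z_\tau*\bar z_\tau$, where $z_\tau$ is $\bar w_0$ stopped after the fraction $1+\tau$ of its duration. The two definitions agree at $\tau=0$, we have $u_{-1}=u$, and the flows are as required. After rescaling to $[0,1]$, the path is bounded in $L^\infty$ and continuous in $L^1$, hence in $L^2$. \qed
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Join $I$ to $DF(0)$ through matrices of positive determinant. Then follow the maps $x\mapsto(F(\tau x)-F(0))/\tau$ for $0<\tau\le1$, and finally translate by $F(0)$. This is a $C^s$ isotopy ending at $F$. Apply Theorem~\ref{thm:lift} with $u=0$. \qed
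\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twf}]
Take a polygonal path $z(\tau)$ from $z_0=\varphi(u,x')$ to a point $z_1\in R^{-1}(y')$ that avoids $\varphi(u,\cX)$. Let $\psi$ be a smooth function with $\psi(0)=1$ and sufficiently small support. The flow $g_\tau$ of the field $\psi(x-z(\tau))\dot z(\tau)$ fixes $\varphi(u,\cX)$ pointwise and carries $z_0$ along the path. Apply Theorem~\ref{thm:lift} on $\cX\cup\{x'\}$.

Conversely, suppose that $R$ is injective and that a path $u_\tau$ as in the statement exists. Then $\varphi(u_\tau,\cX)=\varphi(u,\cX)$ for all $\tau$. Flows are injective, so the continuous path $\varphi(u_\tau,x')$ avoids this set. This proves necessity.

If $\cX$ is finite, the complement of $\varphi(u,\cX)$ is connected, and it meets $R^{-1}(y')$ in the stated cases. Assume $Rz_0\ne y'$, since otherwise the constant path works. Use a broken line from $z_0$ to $z_1$ whose vertex $z$ is near their midpoint and lies on none of the lines joining $z_0$ or $z_1$ to a point of $\varphi(u,\cX)$. The convex function $|R(\cdot)-y'|^2$ is nonincreasing on $[z,z_1]$, because it vanishes at $z_1$. It decreases on $[z_0,z]$, because its derivative along this segment is negative at $z$. \qed
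\end{proof}

\subsection{Entropy of the Reachable Set}\label{sec:lower}

Now let $X_1,\dots,X_m$ be arbitrary $C^r$ vector fields. For an integer $\ell$, let $\cR_\ell$ be the set of maps $\varphi(u,\cdot)|_Q$ such that $|u|\le\ell$ and all trajectories from $Q$ stay in the ball of radius $\ell$ about the origin. Every map memorized on $Q$ belongs to some $\cR_\ell$.

We compare maps only through their local averages at scale $1/K$. Fix a nonzero $\psi\in C_c^\infty((0,1)^n)$. For $z\in\{0,\dots,K-1\}^n$ put $\psi_z(x)=K^n\psi(Kx-z)$, and define a seminorm by
\[
|F|_K^2=K^{-n}\sum_z\Big|\int\psi_zF\,dx\Big|^2 .
\]
It satisfies $|F|_K\le C\sup_Q|F|$.

\begin{proposition}\label{prop:entropy}
Fix $\ell$ and $0<\eta<1/2$. Let $\Lambda=K^{n-2\eta}$ and $N=\lceil K^{n-\eta}\rceil$. For large $K$, the set $\cR_\ell$ can be covered by $e^{CN\log N}$ sets whose diameter for $|\cdot|_K$ is at most $C\Lambda^{1-2r}N^{-1/2}$.
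\end{proposition}

Multiplying by a cutoff, we may assume that the $X_i$ have compact support. Split them into $X_i^\flat=S_\Lambda X_i$ and $X_i^\sharp=X_i-X_i^\flat$, and write
\[
A=\Lambda^{-r},\qquad B=\Lambda^{1-r}\le1 .
\]
By~\eqref{eqn:smoothing}, $\|X_i^\sharp\|_\infty\le CA$, $\operatorname{Lip}X_i^\sharp\le CB$ and $\|D^jX_i^\flat\|_\infty\le C\Lambda^{(j-r)_+}$.

Fix a control with $|u|\le\ell$; no constant below depends on it. Let $g_{t,t'}$ be the flow of $\sum_iu_iX_i^\flat$ from time $t'$ to time $t$, and put $g_t=g_{t,0}$. Define
\[
X^\sharp_t=\sum_iu_i(t)X_i^\sharp,\qquad Z_t=(Dg_t)^{-1}\,X_t^\sharp\circ g_t .
\]
Then $\varphi(u,x)=g_1(y(1))$, where $\dot y=Z_t(y)$ and $y(0)=x$. The next lemma shows that local averaging gains a factor $B$. It is the only point of the lower bound that needs $n\ge2$.

\begin{lemma}\label{lem:average}
For all $t,t'\in[0,1]$, $j\ge1$ and $z$,
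\begin{gather}
\|D^jg_{t,t'}\|_\infty\le C\Lambda^{(j-r)_+},\qquad \|Z_t\|_\infty\le CA,\qquad \operatorname{Lip}Z_t\le CB,\label{eqn:lowflow}\\
\Big|\int\psi_z\,Dg_1\,Z_t\,dx\Big|\le CAB.\label{eqn:gain}
\end{gather}
\end{lemma}

\begin{proof}
The bound on $Dg_{t,t'}$ follows from Gronwall's inequality. In the variational equation for $D^jg$, the source terms are products $D^iX^\flat\cdot D^{j_1}g\cdots D^{j_i}g$ with $i\ge2$ and $j_1+\dots+j_i=j$. We have $(i-1)+\sum_a(j_a-1)=j-1$, and the function $x\mapsto(x+1-r)_+$ is superadditive on $[0,\infty)$. By induction each source term is therefore $O(\Lambda^{(j-r)_+})$, which gives the first bound. In particular $\|D^2g_{t,t'}\|_\infty\le C\Lambda$, and the bounds on $Z_t$ follow since $\Lambda A=B$.

After a change of variables, the integral in~\eqref{eqn:gain} equals $\int HX_t^\sharp\,dy$, where
\[
H=(\psi_z\circ g_{0,t})\,(\det Dg_{0,t})\,Dg_{1,t}.
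\]
The support of $H$ has measure $O(K^{-n})$. Expand $D^jH$ by the chain and product rules. Each term is at most $CK^n$ times a product of factors $K\|D^ag\|_\infty$ or $\|D^{a+1}g\|_\infty$, where $g$ is $g_{0,t}$ or $g_{1,t}$ and the orders $a\ge1$ add up to $j$. By~\eqref{eqn:lowflow}, each factor is at most $C(K^a+B\Lambda^a)$. Since $K\le\Lambda$ and $B\le1$, we obtain
\[
\|D^jH\|_{L^1}\le C(K^j+B\Lambda^j).
\]
The Fourier transform of $X_t^\sharp$ vanishes on $[-c_0\Lambda,c_0\Lambda]^n$ for a constant $c_0>0$. We may thus replace $H$ by $H-S_{c_0\Lambda}H$ in the integral. By Taylor's formula, the $L^1$ norm of this difference is at most $C\Lambda^{-j}\|D^jH\|_{L^1}$. The integral is therefore at most $CA((K/\Lambda)^j+B)$. As $n-2\eta>1$, a large fixed $j$ gives $(K/\Lambda)^j\le B$. \qed
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Let $F=\varphi(u,\cdot)$. We approximate $F$ by a map in which the rough part of the dynamics acts at only $N$ instants, and then count such maps.

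\emph{Step 1: sampling.} Choose $t_i$ uniformly in $I_i=[(i-1)/N,i/N]$, independently for $1\le i\le N$. Put $E_i=\exp(X^\sharp_{t_i}/N)$ and
\begin{align}
\hat F&=g_{1,t_N}\circ E_N\circ g_{t_N,t_{N-1}}\circ\dots\circ E_1\circ g_{t_1,0}\label{eqn:kicks}\\
&=g_1\circ\exp(Z_{t_N}/N)\circ\dots\circ\exp(Z_{t_1}/N).\nonumber
\end{align}
The random fields
\[
\Delta_i=\frac1NZ_{t_i}-\int_{I_i}Z_t\,dt
\]
are independent and centered, with $\|\Delta_i\|_\infty\le CA/N$ and $\operatorname{Lip}\Delta_i\le CB/N$.

Fix $x$. Let $y_i=y(i/N)$, which is deterministic. Let $\hat y_0=x$ and $\hat y_i=\exp(Z_{t_i}/N)(\hat y_{i-1})$. All these points lie within $CA$ of $x$. By~\eqref{eqn:lowflow}, the differences $d_i=\hat y_i-y_i$ satisfy
\begin{equation}\label{eqn:recursion}
d_i=d_{i-1}+\Delta_i(y_{i-1})+O\big(B|d_{i-1}|/N+AB/N^2\big).
\end{equation}
Doob's maximal inequality for $\sum_i\Delta_i(y_{i-1})$ and the discrete Gronwall inequality give $\mathbb E\max_i|d_i|^2\le CA^2/N$.

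Write $O_2(\cdot)$ for a bound in $L^2$ of the probability space, uniform in $x$. The vectors $\Delta_i(y_{i-1})-\Delta_i(x)$ are independent, centered and of size $O(AB/N)$, so their sum is $O_2(AB/\sqrt N)$. Summing~\eqref{eqn:recursion} now gives
\[
d_N=\sum_i\Delta_i(x)+O_2(AB/\sqrt N).
\]
Since $A\|D^2g_1\|_\infty\le CB$, we have $g_1(\hat y_N)-g_1(y_N)=Dg_1(x)d_N+O(B|d_N|)$. Therefore
\[
\hat F(x)-F(x)=\sum_iDg_1(x)\Delta_i(x)+O_2(AB/\sqrt N).
\]
Integrate this against $\psi_z$. By~\eqref{eqn:gain}, the vectors $\int\psi_zDg_1\Delta_i\,dx$ are of size $O(AB/N)$, and they are independent and centered. Minkowski's inequality handles the remainder. Averaging over $z$ gives $\mathbb E|\hat F-F|_K^2\le C(AB)^2/N$. We fix a choice of times with
\begin{equation}\label{eqn:sampled}
|\hat F-F|_K\le CAB/\sqrt N=C\Lambda^{1-2r}N^{-1/2}.
\end{equation}

\emph{Step 2: counting.} Put $t_0=0$ and $t_{N+1}=1$, so that $t_i-t_{i-1}\le2/N$. Iterating the fundamental theorem of calculus gives the Chen--Fliess expansion
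\[
g_{t_i,t_{i-1}}=\id+\sum_{1\le|J|\le p}\mathcal I_{i,J}\,X_J^\flat\id+O(\Lambda^pN^{-p-1})
\]
in the uniform norm. Here $J$ runs over words in $\{1,\dots,m\}$, the number $\mathcal I_{i,J}$ is the corresponding iterated integral of $u$ over $[t_{i-1},t_i]$, and $X_J^\flat$ is the corresponding product of vector fields, acting as a differential operator. We used $\|X_J^\flat\id\|_\infty\le C\Lambda^{|J|-1}$.

Record the numbers $\mathcal I_{i,J}$ and the vectors $u(t_i)$ to precision $N^{-p-1}$. These are $O(N)$ numbers in a bounded range, so there are at most $e^{CN\log N}$ possible records. If two controls have the same record, their corresponding factors in~\eqref{eqn:kicks} differ uniformly by at most $C\Lambda^pN^{-p-1}$. Each of the $2N+1$ factors has Lipschitz constant at most $1+C/N$. The two maps $\hat F$ thus differ uniformly by at most $C(\Lambda/N)^p\le CK^{-\eta p}$. For a large fixed $p$ this is smaller than the bound in~\eqref{eqn:sampled}. Grouping the elements of $\cR_\ell$ by their records gives the covering. \qed
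\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $s<s^*$, we can choose $\eta$ so small that
\[
s<(2r-1)(n-2\eta)+(n-\eta)/2 .
\]
By Proposition~\ref{prop:entropy}, the uniform closure $\overline{\cR_\ell}$ is then covered by $e^{o(K^n)}$ sets of diameter $o(K^{-s})$ for $|\cdot|_K$.

Let $\mathcal B$ be the Banach space of $C^s$ vector fields supported in $Q$. The set $\mathcal B_\ell=\{h\in\mathcal B:(\id+h)|_Q\in\overline{\cR_\ell}\}$ is closed. Suppose that it has an interior point $h$. Then, for some $\delta>0$ independent of $K$, it contains all the fields
\[
h+\delta K^{-s}\sum_z\omega_z\,\psi(Kx-z)\,e_1,\qquad\omega_z\in\{0,1\}.
\]
By the Varshamov--Gilbert bound~\cite[Lemma~2.9]{Tsy}, for $K^n\ge8$ there are at least $2^{K^n/8}$ strings $\omega$, any two of which differ in at least $K^n/8$ places. The corresponding fields are at mutual distance at least $\delta K^{-s}\|\psi\|_{L^2}^2/\sqrt8$ for $|\cdot|_K$. For large $K$ this contradicts the covering.

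Each $\mathcal B_\ell$ is thus nowhere dense. By Baire's theorem, there are arbitrarily small $h\in\mathcal B$ outside $\bigcup_\ell\mathcal B_\ell$. For such an $h$, the map $F=\id+h$ is an orientation-preserving $C^s$ diffeomorphism that no control memorizes on $Q$. \qed
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
The first claim follows from Theorem~\ref{thm:main}(a). For the second, take the map $F$ just constructed. The sequence $c_q(F)$ is nondecreasing; suppose that it is bounded. After reparameterization of time, there are then uniformly bounded controls that memorize the first $q$ samples, for every $q$. By Gronwall's inequality, their flows are uniformly Lipschitz and belong to a single $\cR_\ell$. They converge to $F$ on a dense subset of $Q$, hence uniformly on $Q$. This contradicts $F|_Q\notin\overline{\cR_\ell}$. \qed
\end{proof}

\section{Summary and Future Work}\label{sec:concl}

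Finitely many $C^r$ vector fields with bounded open-loop controls can generate every orientation-preserving $C^s$ diffeomorphism exactly on compact sets when $s>(2r-\frac12)n$, and cannot when $s<(2r-\frac12)n$. Above the threshold, the model~\eqref{eqn:model} memorizes arbitrarily many samples at bounded cost, and it can be retrained on one region without any change of its outputs on another.

We have not treated the borderline case $s=s^*$, the dimension $n=1$, or state spaces that are closed manifolds. Our activation is designed for the purpose, and we do not know whether~\eqref{eqn:model} with the ReLU activation has the $C^s$ memorization property for some $s$. If it does, then $s\ge3n/2$ by Theorem~\ref{thm:main}(b). Finally, our tuning paths come from an explicit iteration and are continuous in $L^2$. Whether the projected gradient method of~\cite{BLBB,BBB} finds such a path is a separate question.

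\end{document}
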